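\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bl}{\mathbf{l}}
\begin{document}

\title{Optimal-Regret Algorithms for Learning to Rank Using Noisy Interval Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study online ranking with interval labels when no predictor fits the data. The main theorem of Manwani and Chandra bounds the loss of a passive-aggressive algorithm by a multiple of the loss of any fixed predictor. The multiple grows as $K^4$ with the number of ranks $K$. We propose polynomial-time level-set algorithms for which the multiple is one, whichever $p$-norm is used to combine the hinge losses of the thresholds. For each fixed $p$, the remaining regret has the optimal order at every noise level. In particular, we determine the minimax expected number of mistakes. Suppose that a predictor with normalized margin $1/N$ has total hinge loss $S$ at the thresholds adjacent to the labels. In high dimension, the answer is $S/2+\Theta(\sqrt{S\Gamma}+\Gamma)$, where $\Gamma=N^2+N\log K$, and it is attained without knowing $N$ or $S$. The upper bound extends to arbitrary V-shaped costs which change from trial to trial.
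\end{abstract}

\begin{IEEEkeywords}
Ordinal regression, interval labels, mistake bounds, minimax regret, submodularity.
\end{IEEEkeywords}

\section{Introduction}
Many prediction tasks have ordered labels. A customer gives stars to a product, a doctor grades a disease, and an annotator estimates an age. Learning such labels is called ordinal regression, or learning to rank. The usual model projects an example on a weight vector and cuts the line into $K$ ranks with $K-1$ thresholds. Large margin batch methods for this model are given in \cite{chu,lilin}. The standard online method is PRank \cite{prank}, which extends the Perceptron.

Often an annotator can give only a range of ranks. Losses for such interval labels were introduced in \cite{ant14,ant16}. Manwani \cite{pril} extended PRank to them, and Manwani and Chandra \cite{mc} extended the passive-aggressive (PA) algorithms of \cite{pa}. Let the examples have norm at most $R$, and let every interval $[y_l,y_r]$ satisfy $y_r-y_l\ge c$. Let $\bl^t$ be the vector of hinge losses of the learner at the thresholds in trial $t$. Let $\bl^{t*}$ be the same vector for a fixed predictor $\vv=(\uu,\bb)$, and put $Q^*=\sum_t\|\bl^{t*}\|_2^2$ and $N=R\|\uu\|$. The main bound for PA \cite[Theorem~4]{mc} is
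\begin{equation}\label{eq:old}
\sum_t\|\bl^t\|_2^2\le D^2\left(\|\vv\|+4(K-c-1)\sqrt{Q^*}\right)^2,
\end{equation}
where $D=1+R^2(K-c-1)$. The closest other bounds are as follows. The PA-II bound of \cite{mc}, with its parameter tuned in hindsight, is $(\sqrt{Q^*}+\sqrt D\|\vv\|)^2$. The PA-I bound has a regret term which grows as $\sqrt T$ over $T$ trials, however small the noise is. The bound of \cite{pril} on the absolute error is $(K-c-1)(\sqrt{Q^*}+\sqrt{R^2+1}\,\|\vv\|)^2$.

Later work keeps a polynomial dependence on $K$. CuSum Rank \cite{cusum} uses one weight vector per threshold and is analyzed on separable data. The surrogate regret bounds of \cite{hoeven,sakaue24} use randomized predictions and depend on the norm of a whole matrix of weights. DFORD \cite{dford} uses weaker feedback and has regret $O(K^2\log K\log T)$ for a regularized loss. The small-loss bounds for nonsmooth convex losses in \cite{sakaue26} depend on the number of parameters, which includes the $K-1$ thresholds. On the other hand, related single-index classes are known to be learnable online by nonconstructive arguments \cite{rst}. One can also aggregate a separate learner for each threshold vector on a grid, but even a unit grid has about $\binom{K+2N}{2N}$ ordered points.

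The bounds of \cite{pril,mc} add up the losses of all thresholds. As bounds on the number of mistakes, they can charge one noisy example $K-1$ times, and they contain a term of order $KN^2$ or more. In this paper, we remove both factors of $K$ and find the optimal dependence on the noise. Our contributions are listed below.
\begin{itemize}
\item[a] We propose the level-set algorithm LS and its adaptive version LS-A. They run exponential weights over the ranks at every value of the score. We show that the resulting potential is convex in the weight vector, so that they take polynomial time.
\item[b] For each $p\in[1,\infty]$, we replace Eq.~(\ref{eq:old}) by
\[
\sum_t\|\bl^t\|_p^2\le\Big(\sqrt{\textstyle\sum_t\|\bl^{t*}\|_p^2}+O\big(K^{1/p}\sqrt{\Gamma_p}\big)\Big)^2
\]
with $\Gamma_p=N^2+(N+1)\min(p,\log K)$. This holds for all predictors at once. We give similar bounds for unsquared losses and for arbitrary V-shaped costs.
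\item[c] We prove matching lower bounds at every noise level, for the unsquared loss with any fixed $p\in[1,\infty]$ and for the squared loss with any fixed finite $p$. This gives the minimax number of mistakes on noisy data.
\item[d] We show that the bound for $p=\infty$ is out of reach for any deterministic algorithm which, like PA, fixes its weights and thresholds before seeing the example.
\end{itemize}
For $p=2$, the same order also follows from the PA-II bound if one rescales the examples and tunes the parameter in hindsight. Thus, the main gain is for $p>2$. The case $p=\infty$ is the one which counts mistakes.

Section~II sets up the losses and Section~III describes the algorithms. Section~IV proves order preservation and convexity. Upper and lower bounds are in Sections~V and~VI, and Section~VII concludes.

\section{Ranking Losses for Interval Labels}
Let $K\ge2$ and $[K]=\{1,\ldots,K\}$. In trial $t$, the learner sees $\xx^t\in\R^d$ with $\|\xx^t\|\le R$, where $R>0$ is known. It outputs \emph{decision values} $\mu_1^t\ge\cdots\ge\mu_{K-1}^t$ and predicts
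\[
\hat y^t=\min\{i\in[K]:\mu_i^t<0\},\qquad \mu_K^t=-1.
\]
It then receives an interval label $[y_l^t,y_r^t]\subseteq[K]$. The hinge loss at $i\in[K-1]$ is
\[
l_i^t=\begin{cases}[1-\mu_i^t]_+& i<y_l^t,\\ [1+\mu_i^t]_+& i\ge y_r^t,\\ 0&\text{otherwise.}\end{cases}
\]
We call $i$ \emph{active} in the first two cases. If $\hat y^t$ is at distance $k$ from the interval, then at least $k$ of these losses are $1$ or more. Thus, $\|\bl^t\|_1$ and $\|\bl^t\|_2^2$ bound the absolute error, while $\|\bl^t\|_\infty$ and $\|\bl^t\|_\infty^2$ bound the indicator of a \emph{mistake} $\hat y^t\notin[y_l^t,y_r^t]$.

A fixed predictor $(\uu,\bb)$ has decision values $\uu\cdot\xx^t-b_i$ and losses $l_i^{t*}$. It is \emph{ordered} if $b_1\le\cdots\le b_{K-1}$. Sorting $\bb$ never increases $\|\bl^{t*}\|_p$. Indeed, the $k$ smallest entries can be matched to the first $k$ entries so that none exceeds its partner, and symmetrically for the largest entries.

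We do not track the width $c$. If $c\ge K/2$, every interval contains $\lceil K/2\rceil$ and there is nothing to learn. Otherwise, $K-c-1\ge(K-1)/2$.

\subsection{Weighted Losses}
Fix $p\in[1,\infty]$, let $p'$ be its conjugate exponent, and put
\[
G=(K-1)^{1/p}.
\]
As in \cite{lilin}, we give weights to the thresholds. A vector $\ba^t\in\R^{K-1}$ is \emph{admissible} if it is nonnegative, vanishes at inactive indices, and has $\|\ba^t\|_{p'}\le1$. It may be chosen in any way after the prediction of trial $t$. It defines two costs on $[K]$,
\[
f_t(y)=\sum_{i<y_l^t}a_i^t\,\I_{\{y\le i\}},\qquad g_t(y)=\sum_{i\ge y_r^t}a_i^t\,\I_{\{y>i\}}.
\]
Both are nonnegative, $f_t$ is nonincreasing and $g_t$ is nondecreasing. By H\"older's inequality,
\begin{equation}\label{eq:total}
f_t(1)+g_t(K)=\|\ba^t\|_1\le G.
\end{equation}

Our algorithms compute a distribution $P^t$ on $[K]$ and output
\begin{equation}\label{eq:mu}
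\mu_i^t=1-2P^t(y\le i).
\end{equation}
Then $\hat y^t$ is a median of $P^t$ and $0\le l_i^t\le2$. Writing $\langle P,h\rangle$ for the mean of $h$ under $P$, we have
\begin{equation}\label{eq:mean}
\ba^t\cdot\bl^t=2\langle P^t,f_t+g_t\rangle.
\end{equation}

\section{Level-Set Algorithms for Learning to Rank}
An ordered predictor assigns a rank to every score $s\in\R$, and its hinge loss is an integral over $s$ of the costs of these ranks. Such decompositions into levels are classical in optimization \cite{hochbaum,bach}. We learn the rank at each level by exponential weights \cite{hedge}. We then choose the weight vector which minimizes the regularized integral of the resulting potentials. The parameters are
\[
\epsilon\in(0,1],\quad\delta=\epsilon/4,\quad\gamma=1+2\delta,\quad\beta=\min(K,\lceil4^p\rceil).
\]
Note that $\ln\beta\le\min(2p,\ln K)$.

\subsection{Soft Minimum over the Ranks}
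We arrange the ranks in a tree of intervals with root $[K]$ at depth $0$. A node $I$ with $|I|\ge2$ has $n_I=\min(|I|,\beta)$ children. These are consecutive intervals which partition $I$ and whose sizes differ by at most one. The tree has fewer than $2K$ nodes. A child $J$ of $I$ satisfies $|J|-1\le(|I|-1)/\beta$. Either $\beta\ge4^p$ or the root is the only internal node. Thus, every internal node $I$ at depth $j$ satisfies
\begin{equation}\label{eq:size}
(|I|-1)^{1/p}\le4^{-j}G.
\end{equation}

Let $\tau_j=2^{-j}G/\delta$. For a cost vector $C\in\R^K$, define $V_{\{y\}}(C)=C(y)$. At an internal node $I$ of depth $j$, define
\[
V_I(C)=-\tau_j\ln\Big(\frac1{n_I}\sum_{J\text{ child of }I}e^{-V_J(C)/\tau_j}\Big).
\]
Consider the walk which moves from such a node to the child $J$ with probability $q_J\propto e^{-V_J(C)/\tau_j}$. Let $\pi_I[C]$ be the distribution of the leaf reached from $I$. We omit the subscript at the root. The chain rule gives $\nabla V(C)=\pi[C]$. For $p=\infty$ these are ordinary exponential weights. For finite $p$ they are nested exponential weights, as in \cite{chaining,nested}.

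Each $V_I$ is monotone, commutes with adding constants, and vanishes at $0$. Thus, for every $h\in\R^K$,
\begin{equation}\label{eq:range}
\min_Ih\le V_I(C+h)-V_I(C)\le\max_Ih.
\end{equation}
Also, $V_I\le V_J+\tau_j\ln\beta$ for every child $J$. Summing along a path, we get
\begin{equation}\label{eq:soft}
V(C)\le C(y)+\frac{2G\ln\beta}{\delta},\qquad\forall y\in[K].
\end{equation}

\subsection{LS Algorithm}
For a weight vector $\ww$, the cost accumulated at level $s$ before trial $t$ is
\[
C_t^{\ww,s}=\sum_{m<t}\big(f_m\I_{\{s\ge\ww\cdot\xx^m-\gamma\}}+g_m\I_{\{s<\ww\cdot\xx^m+\gamma\}}\big).
\]
With $B(\ww)=R\|\ww\|+\gamma$, define
\begin{align*}
\Psi_t(\ww)&=\int_{-B(\ww)}^{B(\ww)}V(C_t^{\ww,s})\,ds,\\
\Phi_t(\ww)&=\frac{GR^2}{\delta}\|\ww\|^2+\Psi_t(\ww).
\end{align*}
Theorem~\ref{thm:convex} will show that $\Phi_t$ has a unique minimizer $\bar\ww^t$ and that it can be approximated efficiently. The steps are given in Algorithm~\ref{alg:ls}. The potential uses a window of half-width $\gamma$, while the prediction uses half-width $1$. This difference will pay for the movement of $\ww$.

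\begin{algorithm}[h]
\caption{Level-Set Algorithm (LS)}\label{alg:ls}
\begin{algorithmic}[0]
\State {\bf Input:} $R$, $K$, $p$, $\epsilon$
\For{$t=1,2,\ldots$}
\State Find $\ww^t$ with $R\|\ww^t-\bar\ww^t\|\le\delta/2$
\State Receive $\xx^t$ and set $z=\ww^t\cdot\xx^t$
\State $P^t=\frac12\int_{z-1}^{z+1}\pi[C_t^{\ww^t,s}]\,ds$
\State Output the decision values in Eq.~(\ref{eq:mu})
\State Receive $[y_l^t,y_r^t]$ and $\ba^t$; store $\xx^t,f_t,g_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{LS-A Algorithm}
LS-A removes the parameter $\epsilon$ by combining the doubling trick with the aggregation rule of \cite{mlprod}. It works in phases $k=1,2,\ldots$. Phase $k$ starts $k$ fresh copies of LS. Copy $j\in[k]$ has parameter $\epsilon_j=2^{j-k-1}$ and initial weight $W_j=2^{-j}$. If the copies propose distributions $P_j^t$, then LS-A uses
\[
P^t=\frac{\sum_j\epsilon_jW_jP_j^t}{\sum_j\epsilon_jW_j}
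\]
in Eq.~(\ref{eq:mu}). All copies receive the same label and the same $\ba^t$. Let $\lambda^t=\langle P^t,f_t+g_t\rangle/G$ and $\lambda_j^t=\langle P_j^t,f_t+g_t\rangle/G$. The update is
\[
W_j\gets W_j\big(1+\epsilon_j(\lambda^t-\lambda_j^t)\big).
\]
The phase ends as soon as the sum of $\lambda^t$ over its trials exceeds $4^k-1$. Since $\lambda^t\le1$, only $O(1+\log t)$ copies run in trial $t$.

\section{Correctness of the LS Algorithm}
We write $P\preceq P'$ if $P(y>i)\le P'(y>i)$ for all $i$. In that case, $\langle P,h\rangle\ge\langle P',h\rangle$ for every nonincreasing $h$.

\begin{lemma}\label{lem:order}
If $h$ is nonincreasing, then $\pi[C]\preceq\pi[C+h]$.
\end{lemma}
\begin{proof}
We prove this for every $\pi_I$, by induction from the leaves. Let $J_1,\ldots,J_n$ be the children of $I$ from left to right. By Eq.~(\ref{eq:range}), the increments $\Delta_k=V_{J_k}(C+h)-V_{J_k}(C)$ are nonincreasing in $k$. Adding $h$ multiplies the branch probabilities by the nondecreasing factors $e^{-\Delta_k/\tau_j}$ and normalizes them. Thus, no tail sum $T_k=\sum_{k'\ge k}q_{J_{k'}}$ decreases. For $i\in J_k$,
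\[
\pi_I(y>i)=\alpha T_k+(1-\alpha)T_{k+1},\quad\alpha=\pi_{J_k}(y>i).
\]
By induction, $\alpha$ does not decrease either. Since $T_k\ge T_{k+1}$, the claim follows.
\end{proof}

Using $g_m\I_{\{s<a\}}=g_m-g_m\I_{\{s\ge a\}}$, we can write
\begin{equation}\label{eq:break}
C_t^{\ww,s}=C_0+\sum_{k=1}^{n}h_k\I_{\{s\ge\zeta_k(\ww)\}},
\end{equation}
where $n=2(t-1)$ and $C_0=\sum_{m<t}g_m$. Each pair $(h_k,\zeta_k)$ is either $(f_m,\ww\cdot\xx^m-\gamma)$ or $(-g_m,\ww\cdot\xx^m+\gamma)$. Thus, every $h_k$ is nonincreasing, and every $\zeta_k$ is affine and $R$-Lipschitz.

\begin{theorem}[Order preservation]\label{thm:order}
If $s'-s\ge R\|\ww'-\ww\|$, then $\pi[C_t^{\ww,s}]\preceq\pi[C_t^{\ww',s'}]$. In particular, the rank predicted by LS is a nondecreasing function of $\ww^t\cdot\xx^t$.
\end{theorem}
\begin{proof}
If $\zeta_k(\ww)\le s$, then $\zeta_k(\ww')\le s'$. Thus, $C_t^{\ww',s'}-C_t^{\ww,s}$ is a sum of some of the $h_k$, and Lemma~\ref{lem:order} applies. Taking $\ww=\ww'=\ww^t$ shows that each $\mu_i^t$ is nondecreasing in $z$.
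\end{proof}

The soft minimum is concave in the costs. Nevertheless, its integral over the levels is convex in $\ww$.

\begin{theorem}[Convexity and running time]\label{thm:convex}
The function $\Psi_t$ is convex. Trial $t$ of LS can be carried out with $O(t^3(d+K+\log t))$ arithmetic operations, counting $\exp$, $\ln$ and square roots as single operations.
\end{theorem}
\begin{proof}
For $A\subseteq[n]$, let $C_A=C_0+\sum_{k\in A}h_k$ and $F(A)=V(C_A)$. For $k\notin A$,
\[
F(A\cup\{k\})-F(A)=\int_0^1\langle\pi[C_A+\alpha h_k],h_k\rangle\,d\alpha.
\]
By Lemma~\ref{lem:order}, enlarging $A$ cannot increase the integrand. Thus, $F$ is submodular.

For a permutation $\sigma$ of $[n]$, let $A_k=\{\sigma(1),\ldots,\sigma(k)\}$ and
\[
F_\sigma(\xi)=\sum_{k=1}^n\big(F(A_k)-F(A_{k-1})\big)\xi_{\sigma(k)},\quad\xi\in\R^n.
\]
We use the theorem of Edmonds and Lov\'asz \cite{lovasz,bach}: for submodular $F$, any permutation which sorts $\xi$ in decreasing order maximizes $F_\sigma(\xi)$. All $\zeta_k(\ww)$ lie in $[-B(\ww),B(\ww)]$. Sorting them in increasing order and integrating the step function $s\mapsto V(C_t^{\ww,s})$, we get
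\[
\Psi_t(\ww)=\big(F(\emptyset)+F([n])\big)B(\ww)+\max_\sigma F_\sigma(-\zeta(\ww)).
\]
Here $F(\emptyset)=V(\sum_mg_m)\ge0$ and $F([n])=V(\sum_mf_m)\ge0$. The function $B$ is convex, and the last term is a maximum of affine functions. Thus, $\Psi_t$ is convex.

This formula gives a subgradient of $\Psi_t$ with one sort and $n+1$ evaluations of $V$, that is, with $O(t(d+K+\log t))$ operations. By Eqs.~(\ref{eq:total}) and (\ref{eq:range}), its norm is at most $2tGR$. We apply the standard subgradient method for strongly convex functions \cite{rss}. Let $\nu=2GR^2/\delta$, $\ww_1=\mathbf 0$ and
\[
\ww_{k+1}=\ww_k-\frac{\nu\ww_k+\psi_k}{\nu k},
\]
where $\psi_k$ is the above subgradient at $\ww_k$. Then $-\nu\ww_{k+1}$ is the average of $\psi_1,\ldots,\psi_k$, so $\|\nu\ww_k+\psi_k\|\le4tGR$ for all $k$. Let $E_k=R^2\|\ww_k-\bar\ww^t\|^2$. As $\Phi_t$ is $\nu$-strongly convex,
\[
E_{k+1}\le(1-2/k)E_k+4t^2\delta^2/k^2.
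\]
Induction gives $E_{k+1}\le4t^2\delta^2/k$ for $k\ge2$. Thus, $16t^2$ iterations give the required accuracy. Finally, $P^t$ is the integral of a step function with at most $2t$ pieces.
\end{proof}

\section{Mistake Bound Analysis}
We compare upper and lower bounds on $\min\Phi_{T+1}$, in the spirit of the primal-dual analysis of \cite{ss}. Throughout, the sequence of $T$ examples and labels is arbitrary, and the weights are admissible. For an ordered predictor with $N=R\|\uu\|$, let
\begin{gather*}
\Lambda=\sum_{t=1}^T\ba^t\cdot\bl^t,\qquad\Lambda^*=\sum_{t=1}^T\ba^t\cdot\bl^{t*},\\
H=G\big(12N^2+32(N+1)\ln\beta\big).
\end{gather*}
We first bound the increase of the potential at one level.

\begin{lemma}\label{lem:level}
Let $h=f_t+g_t$. For every $C\in\R^K$,
\[
V(C+h)-V(C)\ge(1-\delta)\langle\pi[C],h\rangle.
\]
\end{lemma}
\begin{proof}
Let $\Delta_I=V_I(C+h)-V_I(C)$. We show by induction from the leaves that $\Delta_I\ge(1-2^{-j}\delta)\langle\pi_I[C],h\rangle$ for every node $I$ at depth $j$. For leaves, this holds because $h\ge0$.

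Let $I$ be internal. Since $|h(i+1)-h(i)|=a_i^t$, H\"older's inequality and Eq.~(\ref{eq:size}) give $\max_Ih-\min_Ih\le4^{-j}G$. Let $\Delta_0\ge0$ be the smallest $\Delta_J$ over the children $J$, and put $X_J=\Delta_J-\Delta_0$. By Eq.~(\ref{eq:range}), $0\le X_J/\tau_j\le2^{-j}\delta$. Using $-\ln x\ge1-x$ and $1-e^{-x}\ge x-x^2/2$, we get
\begin{align*}
\Delta_I&=\Delta_0-\tau_j\ln\sum_Jq_Je^{-X_J/\tau_j}\\
&\ge\Delta_0+(1-2^{-j-1}\delta)\sum_Jq_JX_J\\
&\ge(1-2^{-j-1}\delta)\sum_Jq_J\Delta_J.
\end{align*}
The induction hypothesis and $(1-2^{-j-1}\delta)^2\ge1-2^{-j}\delta$ finish the step.
\end{proof}

The next lemma allows the weight vector to move. It has no additive error term, which is why our bounds do not depend on $T$.

\begin{lemma}\label{lem:step}
In every trial of LS,
\[
\min\Phi_{t+1}-\min\Phi_t\ge(1-\delta)\,\ba^t\cdot\bl^t.
\]
\end{lemma}
\begin{proof}
Fix any $\ww$. Let $z=\ww^t\cdot\xx^t$, $z'=\ww\cdot\xx^t$, $\rho=R\|\ww-\ww^t\|$ and $\kappa=[2\rho-2\delta]_+$. The vector $C_{t+1}^{\ww,s}-C_t^{\ww,s}$ is nonnegative for every $s$. It equals $f_t+g_t$ on $[z'-\gamma,z'+\gamma)$, which lies in the range of integration. By Lemma~\ref{lem:level},
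\begin{equation}\label{eq:inc}
\frac{\Psi_{t+1}(\ww)-\Psi_t(\ww)}{1-\delta}\ge\int_{z'-\gamma}^{z'+\gamma}\langle\pi[C_t^{\ww,s}],f_t+g_t\rangle\,ds.
\end{equation}
Define
\[
\varphi(s)=\langle\pi[C_t^{\ww^t,s}],f_t\rangle,\qquad\chi(s)=\langle\pi[C_t^{\ww^t,s}],g_t\rangle.
\]
By Theorem~\ref{thm:order}, $\varphi$ is nonincreasing, $\chi$ is nondecreasing, and the integrand in Eq.~(\ref{eq:inc}) is at least $\varphi(s+\rho)+\chi(s-\rho)$.

Since $|z'-z|\le\rho$, we have $z'-\gamma+\rho\le z-1+\kappa$. We keep only the first two units of the window and use $0\le\varphi\le f_t(1)$. This gives
\begin{align*}
\int_{z'-\gamma}^{z'+\gamma}\varphi(s+\rho)\,ds&\ge\int_{z-1+\kappa}^{z+1+\kappa}\varphi(s)\,ds\\
&\ge\int_{z-1}^{z+1}\varphi(s)\,ds-\kappa f_t(1).
\end{align*}
In the same way, $z'+\gamma-\rho\ge z+1-\kappa$, and the last two units of the window give
\[
\int_{z'-\gamma}^{z'+\gamma}\chi(s-\rho)\,ds\ge\int_{z-1}^{z+1}\chi(s)\,ds-\kappa g_t(K).
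\]
By Eq.~(\ref{eq:mean}), $\int_{z-1}^{z+1}(\varphi+\chi)=\ba^t\cdot\bl^t$. Using Eq.~(\ref{eq:total}), we get
\begin{equation}\label{eq:gain}
\Phi_{t+1}(\ww)-\Phi_t(\ww)\ge(1-\delta)\,\ba^t\cdot\bl^t-G\kappa.
\end{equation}
Now let $\bar\rho=R\|\ww-\bar\ww^t\|$. Then $\rho\le\bar\rho+\delta/2$, and so $\kappa\le[2\bar\rho-\delta]_+\le\bar\rho^2/\delta$. Since $\Psi_t$ is convex and $\bar\ww^t$ minimizes $\Phi_t$,
\[
\Phi_t(\ww)-\min\Phi_t\ge G\bar\rho^2/\delta\ge G\kappa.
\]
We add this to Eq.~(\ref{eq:gain}) and minimize over $\ww$.
\end{proof}

\begin{theorem}[Bound of LS in General Case]\label{thm:ls}
For every ordered predictor, LS satisfies
\[
\Lambda\le(1+\epsilon)\Lambda^*+H/\epsilon.
\]
\end{theorem}
\begin{proof}
Since $\min\Phi_1=0$, Lemma~\ref{lem:step} gives $(1-\delta)\Lambda\le\Phi_{T+1}(\gamma\uu)$. Let $y(s)=\min\{i\in[K]:s<\gamma b_i\}$, where $b_K=\infty$. As $\bb$ is ordered, $y(s)\le i$ if and only if $s<\gamma b_i$. Thus,
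\begin{align*}
\int_{\gamma(\uu\cdot\xx^t-1)}^{\infty}f_t(y(s))\,ds&=\gamma\sum_{i<y_l^t}a_i^t[1-\uu\cdot\xx^t+b_i]_+,\\
\int_{-\infty}^{\gamma(\uu\cdot\xx^t+1)}g_t(y(s))\,ds&=\gamma\sum_{i\ge y_r^t}a_i^t[1+\uu\cdot\xx^t-b_i]_+.
\end{align*}
Summing over $t$ gives $\int_\R C_{T+1}^{\gamma\uu,s}(y(s))\,ds=\gamma\Lambda^*$, and the integrand is nonnegative. We apply Eq.~(\ref{eq:soft}) with $y=y(s)$ at each level. Since $B(\gamma\uu)=\gamma(N+1)$,
\[
(1-\delta)\Lambda\le\gamma\Lambda^*+\frac{\gamma G}{\delta}\big(\gamma N^2+4(N+1)\ln\beta\big).
\]
The result follows from $\delta=\epsilon/4$, $\gamma\le3/2$ and $\gamma/(1-\delta)\le1+\epsilon\le2$.
\end{proof}

In the ideal case $\Lambda^*=0$, the best choice is $\epsilon=1$. In general, $\epsilon=\min(1,\sqrt{H/\Lambda^*})$ gives $\Lambda\le(\sqrt{\Lambda^*}+\sqrt H)^2$. Our main theorem obtains a bound of this form without tuning.

\begin{theorem}[Bound of LS-A in General Case]\label{thm:main}
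For every ordered predictor, LS-A satisfies $\Lambda\le\Lambda^*+28\sqrt{H\Lambda}$. Hence,
\[
\Lambda\le\big(\sqrt{\Lambda^*}+28\sqrt H\big)^2.
\]
\end{theorem}
The proof is in Appendix~\ref{app}. We now choose the weights to suit particular losses.

\begin{corr}[Norms of the Hinge Losses]\label{cor:norm}
For each of the two bounds below, there is a rule computing $\ba^t$ from $\bl^t$ under which LS-A satisfies that bound for every predictor:
\begin{align}
\sum_t\|\bl^t\|_p&\le\Big(\sqrt{\textstyle\sum_t\|\bl^{t*}\|_p}+28\sqrt H\Big)^2,\label{eq:one}\\
\sum_t\|\bl^t\|_p^2&\le\Big(\sqrt{\textstyle\sum_t\|\bl^{t*}\|_p^2}+40\sqrt{GH}\Big)^2.\label{eq:two}
\end{align}
\end{corr}
\begin{proof}
By sorting, we may assume that the predictor is ordered. For Eq.~(\ref{eq:one}), take an admissible $\ba^t$ with $\ba^t\cdot\bl^t=\|\bl^t\|_p$, as given by the equality case of H\"older's inequality. Then $\ba^t\cdot\bl^{t*}\le\|\bl^{t*}\|_p$.

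For Eq.~(\ref{eq:two}), multiply this vector by $\|\bl^t\|_p/(2G)\le1$. Let $Q_p=\sum_t\|\bl^t\|_p^2$ and $Q_p^*=\sum_t\|\bl^{t*}\|_p^2$. Then $2G\Lambda=Q_p$, and $2G\Lambda^*\le\sqrt{Q_pQ_p^*}$ by the Cauchy--Schwarz inequality. Theorem~\ref{thm:main} gives $Q_p\le\sqrt{Q_pQ_p^*}+28\sqrt{2GHQ_p}$. If $Q_p>0$, we divide by $\sqrt{Q_p}$.
\end{proof}

For $p=2$, Eq.~(\ref{eq:two}) reads
\[
\sum_t\sum_i(l_i^t)^2\le\Big(O\big(\sqrt K(N+1)\big)+\sqrt{Q^*}\Big)^2.
\]
Thus, the coefficient $4D(K-c-1)$ of $\sqrt{Q^*}$ in Eq.~(\ref{eq:old}) becomes $1$. For $p=\infty$, we have $G=1$ and both inequalities bound the number of mistakes. Each example is then charged only at the worst threshold of the predictor.

A cost $\ell_t:[K]\to[0,1]$ is \emph{V-shaped} if it vanishes on $[y_l^t,y_r^t]$, is nonincreasing to its left and is nondecreasing to its right (compare \cite{lilin,ant16}). It need not be revealed before the prediction.

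\begin{corr}[V-Shaped Costs]\label{cor:cost}
Let $\ell_1,\ldots,\ell_T$ be V-shaped. Run LS-A with $p=\infty$ and $a_i^t=\frac12|\ell_t(i+1)-\ell_t(i)|$, and draw $\tilde y^t$ from $P^t$. For every ordered predictor,
\[
\E\sum_t\ell_t(\tilde y^t)\le\Big(\sqrt{S^*/2}+28\sqrt H\Big)^2,
\]
where $H=12N^2+32(N+1)\ln K$ and
\[
S^*=\sum_t\sum_i|\ell_t(i+1)-\ell_t(i)|\,l_i^{t*}.
\]
The deterministic predictions $\hat y^t$ cost at most twice this bound.
\end{corr}
\begin{proof}
The weights are admissible and $f_t+g_t=\ell_t/2$. Thus, $\Lambda=\sum_t\langle P^t,\ell_t\rangle$ and $\Lambda^*=S^*/2$, and Theorem~\ref{thm:main} applies. As $\hat y^t$ is a median, at least half of the mass of $P^t$ has cost $\ell_t(\hat y^t)$ or more.
\end{proof}

When $\ell_t$ is the indicator of a mistake, only the two thresholds adjacent to the label appear. With $l_0^{t*}=l_K^{t*}=0$,
\begin{equation}\label{eq:adj}
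S^*=\sum_t\big(l_{y_l^t-1}^{t*}+l_{y_r^t}^{t*}\big).
\end{equation}

\section{Lower Bounds}
\subsection{Arbitrary Learners}
We use blocks of random labels along a binary search, as in \cite{bps}; see \cite{filmus} for lower bounds under a loss budget in binary classification. The second part below adapts the orthogonal construction of \cite{clw}.

\begin{theorem}[Lower Bound in General Case]\label{thm:lower}
Let $N\ge2$ and $L\ge0$. Put $\Gamma=N^2$ if $p<\infty$, and $\Gamma=N^2+N\log_2K$ if $p=\infty$. Consider any learner, possibly randomized.
\begin{enumerate}
\item If $d\ge N^2$, there are a finite sequence and an ordered predictor with $R\|\uu\|\le N$ and $\sum_t\|\bl^{t*}\|_p\le L$ such that
\[
\E\sum_t\|\bl^t\|_p\ge L+\frac{\sqrt{LG\Gamma}+G\Gamma}{60}.
\]
Every label in the sequence contains $1$ or $K$.
\item If $d\ge(N+\sqrt L/G)^2$, there are a finite sequence and an ordered predictor with $R\|\uu\|\le N$ and $\sum_t\|\bl^{t*}\|_p^2\le L$ such that
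\[
\E\sum_t\|\bl^t\|_p^2\ge(\sqrt L+GN)^2-G^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, we build a random sequence of $n$ blocks. Within a block the example is fixed, and in each trial a fair coin selects one of two labels. At the end of the block, one label is declared the \emph{winner} and the other the \emph{loser}. We need $n\ge\max(4,\Gamma/10)$ and the following two properties.
\begin{itemize}
\item[(i)] For any decision values, the average of $\|\bl^t\|_p$ over the two labels is at least $G$.
\item[(ii)] For any winners, some ordered predictor with $R\|\uu\|\le N$ has $\|\bl^{t*}\|_p=0$ on winners and $\|\bl^{t*}\|_p=2G$ on losers.
\end{itemize}

\emph{Case 1: $p<\infty$ or $\log_2K\le4N$.} Take $n=\lfloor N^2\rfloor\ge\max(4,N^2/2)$, and note that $\Gamma\le5N^2$. Block $j$ has example $R\ee_j$ and the exact labels $K$ and $1$. The two loss vectors add up to at least $2$ in every coordinate, which gives (i). For (ii), take $\bb=\mathbf 0$, and $u_j=1/R$ or $u_j=-1/R$ according as $K$ or $1$ wins block $j$. The other coordinates of $\uu$ are zero.

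\emph{Case 2: $p=\infty$ and $\log_2K>4N$.} Let $r=\lfloor N\rfloor$ and $h=\lfloor\frac12\log_2K\rfloor$. Since $r2^h\le N\sqrt K\le K$, we can split the first $r(2^h-1)$ thresholds into $r$ consecutive groups of size $2^h-1$. Any remaining thresholds are set to $N+1$. Let $\uu=N\ee_1/R$. For $m\in[r]$, put $z_m=2m-N\in[-N,N]$. Group $m$ uses the example $(Rz_m/N)\ee_1$, whose score is $z_m$.

Each group gets $h$ blocks. In a block, let $i$ be the middle one among the thresholds of the group which are not yet set. The two labels are $[i+1,K]$ and $[1,i]$. If the first wins, we set the unset thresholds of the group with index at most $i$ to $z_m-1$. Otherwise, we set those with index at least $i$ to $z_m+1$. After $h$ blocks, the whole group is set. The vector $\bb$ is ordered because $z_m+1=z_{m+1}-1$.

Property (i) holds at coordinate $i$ alone, as $G=1$. Since $\bb$ is ordered, $\|\bl^{t*}\|_\infty=l_i^{t*}$ for both labels, which gives (ii). Finally, $n=rh\ge\frac18N\log_2K\ge\Gamma/10$ and $n\ge4$.

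\emph{Lengths of the blocks.} Let $k=\lfloor L/(2Gn)\rfloor$. Choose integers $k_1,\ldots,k_n\ge k$ with sum $\lfloor L/(2G)\rfloor$. If $k_j=0$, block $j$ has one trial, whose label wins. Otherwise, it runs until both labels have occurred at least $k_j$ times, and the last label loses. The loser occurs exactly $k_j$ times. By (ii), the total loss of the predictor is always at most $L$.

Let $k_j\ge1$, and let $Z$ be the difference between the two counts after $2k_j$ trials. The rarer label needs $|Z|/2$ more occurrences, each of which takes two trials on average. Thus, the expected length of the block is
\[
2k_j+\E|Z|=2k_j+\frac{2k_j}{4^{k_j}}\binom{2k_j}{k_j}\ge2k_j+\sqrt{k_j}.
\]
Let $\omega=\max(1,\sqrt k)$. Since $n\ge4$, the total length $T$ satisfies
\[
\E T\ge L/G-2+n\omega\ge L/G+n\omega/2.
\]
Also,
\[
\omega\ge\max\Big(1,\frac12\sqrt{\frac L{Gn}}\Big)\ge\frac13\Big(1+\sqrt{\frac L{Gn}}\Big).
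\]
Whether a trial takes place depends only on earlier coins. By (i), the expected loss of the learner is therefore at least
\[
G\,\E T\ge L+\tfrac16\big(Gn+\sqrt{LGn}\big).
\]
The random sequence is finite almost surely and does not depend on the learner. Thus, some realization attains this bound. Using $n\ge\Gamma/10$ proves the first part.

For the second part, let $T=\lfloor(N+\sqrt L/G)^2\rfloor$ and $\xx^t=R\ee_t$. The label is $K$ or $1$ according as a fair sign $\sigma_t$ is $+1$ or $-1$. The predictor with $\bb=\mathbf 0$ and $\uu=\frac N{R\sqrt T}\sum_t\sigma_t\ee_t$ has squared loss $G^2[\sqrt T-N]_+^2\le L$. As in Case~1, $\E\|\bl^t\|_p\ge G$. Thus, the learner has expected squared loss at least $G^2T$, which gives the claim.
\end{proof}

Hence the leading coefficient and the order of the regret in Eq.~(\ref{eq:one}) are optimal for every fixed $p\in[1,\infty]$. The same is true of Eq.~(\ref{eq:two}) for every fixed finite $p$.

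\begin{corr}[Minimax Number of Mistakes]\label{cor:minimax}
Let $N\ge2$, $S\ge0$, $d\ge N^2$ and $\Gamma=N^2+N\log_2K$. Consider the sequences on which some ordered predictor has $R\|\uu\|\le N$ and $S^*\le S$, with $S^*$ as in Eq.~(\ref{eq:adj}). The smallest worst-case expected number of mistakes of a randomized learner on these sequences is
\[
\frac S2+\Theta\big(\sqrt{S\Gamma}+\Gamma\big),
\]
with absolute constants. LS-A attains this without knowing $N$ or $S$.
\end{corr}
\begin{proof}
The upper bound is Corollary~\ref{cor:cost}. For the lower bound, convert a predicted rank $\tilde y$ into the decision values $\mu_i=1$ for $i<\tilde y$ and $\mu_i=-1$ otherwise. Then $\|\bl^t\|_\infty$ is twice the indicator of a mistake. Apply the first part of Theorem~\ref{thm:lower} with $p=\infty$ and $L=S$. Its labels contain $1$ or $K$, so $S^*=\sum_t\|\bl^{t*}\|_\infty\le S$.
\end{proof}

\subsection{Learners with Affine Decision Values}
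The decision values of LS are nonlinear functions of the score, whereas those of PA are affine. The next theorem shows that Eq.~(\ref{eq:two}) cannot be obtained by changing only the update rule of PA.

\begin{theorem}[Lower Bound for Affine Learners]\label{thm:affine}
Let $d=R=1$, $N\ge2$ and $K\ge3$. Consider a deterministic learner which fixes $w^t$ and $\theta_1^t,\ldots,\theta_{K-1}^t$ before seeing $x^t$, and outputs $\mu_i^t=w^tx^t-\theta_i^t$. There is a sequence on which an ordered predictor with $u=N$ has zero loss and
\[
\sum_t\|\bl^t\|_\infty^2\ge\frac{N^2}{16}\lfloor\log_2(K-1)\rfloor.
\]
\end{theorem}
\begin{proof}
Let $h=\lfloor\log_2(K-1)\rfloor$. The predictor will have $b_i=0$ for $i\le i^*$ and $b_i=N+1$ for $i>i^*$. We maintain an interval of candidates for $i^*$, starting from $[2^h]$. In each trial, we present whichever of two examples gives the learner the larger loss.
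\begin{enumerate}
\item If $w^t\le N/2$, the examples are $(1/N,[2,K])$ and $(-1/N,[1,1])$. Every candidate has zero loss on both. The two losses of the learner at threshold $1$ add up to at least $2-2w^t/N\ge1$.
\item If $w^t>N/2$, let $i$ be the first candidate in the upper half. The example $(1/N,[i+1,K])$ gives zero loss to the upper half, and $(1,[1,i])$ gives zero loss to the lower half. The two losses of the learner at threshold $i$ add up to at least $2+w^t(1-1/N)\ge N/2$. We keep the half which fits the example presented.
\end{enumerate}
A trial of the first kind contributes at least $1/4$ to the sum, and one of the second kind at least $N^2/16$. We stop when the sum reaches $hN^2/16$. This takes finitely many trials and at most $h$ halvings, so a candidate remains.
\end{proof}

For $K=2^N$, this lower bound is of order $N^3$, while Eq.~(\ref{eq:two}) gives $O(N^2)$.

\section{Conclusions}
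We proposed level-set algorithms for online ranking with noisy interval labels. Their bounds have coefficient one on the loss of the best predictor in every $p$-norm, and they give the minimax number of mistakes at every noise level. The analysis rests on one monotonicity property of exponential weights, which yields both the convexity of the potential and the stability of the predictions. The algorithms store past examples and are much slower per trial than PA, and we have not optimized the constants. We do not know whether the same bounds are possible with a cost per trial independent of $t$. It also remains open whether the regret term in Eq.~(\ref{eq:one}) is optimal when only the mistakes of a deterministic learner are counted.

\appendices
\section{Proof of Theorem~\ref{thm:main}: Bound of LS-A}\label{app}
\begin{proof}
Let $\eta=H/(2G)\ge16\ln2>1$. Fix a phase $k$, which may be unfinished. Let $X$, $X_j$ and $X^*$ be the sums over this phase of $\lambda^t$, $\lambda_j^t$ and $\ba^t\cdot\bl^{t*}/(2G)$. By Eq.~(\ref{eq:mean}), $\lambda^t=\ba^t\cdot\bl^t/(2G)$. Since $\lambda^t\le1$, the stopping rule gives $X\le4^k$. We claim that
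\begin{equation}\label{eq:phase}
X-X^*\le6\cdot2^k\sqrt\eta.
\end{equation}
Let $j\ge1$ satisfy $\sqrt\eta\le2^j<2\sqrt\eta$. If $j>k$, then $X\le2^k2^{j-1}\le2^k\sqrt\eta$ and the claim holds.

Now let $j\le k$. By the definition of $P^t$, the update leaves the sum of the weights unchanged. The weights stay positive, so $W_j\le1$ throughout. Put $r_t=\lambda^t-\lambda_j^t\in[-1,1]$. Since $\epsilon_j\le1/2$ and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[
\epsilon_j\sum_tr_t-\epsilon_j^2\sum_tr_t^2\le j\ln2\le j.
\]
Using $r_t^2\le\lambda^t+\lambda_j^t$, we get
\[
(1-\epsilon_j)X\le(1+\epsilon_j)X_j+j/\epsilon_j.
\]
Theorem~\ref{thm:ls} gives $X_j\le(1+\epsilon_j)X^*+\eta/\epsilon_j$. We substitute this, divide by $(1+\epsilon_j)^2$ and use $(1-\epsilon_j)/(1+\epsilon_j)^2\ge1-3\epsilon_j$. Thus,
\begin{align*}
X-X^*&\le3\epsilon_j4^k+\frac{\eta+j}{\epsilon_j}=2^k\Big(3\cdot2^{j-1}+\frac{2(\eta+j)}{2^j}\Big)\\
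&\le2^k(5\sqrt\eta+1),
\end{align*}
which proves Eq.~(\ref{eq:phase}).

Let trial $T$ belong to phase $n$, and put $Y=\Lambda/(2G)$ and $Y^*=\Lambda^*/(2G)$. If $n=1$, then $Y\le4$, so $Y\le2\sqrt Y\le28\sqrt{\eta Y}$. If $n\ge2$, then phase $n-1$ was completed, so $Y>4^{n-1}-1\ge\frac3{16}4^n$. Summing Eq.~(\ref{eq:phase}) over the phases gives
\[
Y-Y^*\le12\cdot2^n\sqrt\eta\le\frac{48}{\sqrt3}\sqrt{\eta Y}\le28\sqrt{\eta Y}.
\]
In both cases, multiplying by $2G$ gives $\Lambda\le\Lambda^*+28\sqrt{H\Lambda}$. Solving this quadratic inequality in $\sqrt\Lambda$ gives $\sqrt\Lambda\le\sqrt{\Lambda^*}+28\sqrt H$.
\end{proof}

\end{document}
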